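# Chaining From Below: A Short Proof of the Error Bounds for Multicategory ψ-Learning

Claude

*Autonomous unpublished manuscript*

The learning theory of multicategory ψ-learning rests on an exponential bound for the Bayesian regret, due to Liu and Shen. Its original proof combines a double peeling argument with a large deviation inequality that is itself proved by chaining with adaptive truncation. We give a short proof that assumes no result from empirical process theory. Each loss function is approximated from below by an increasing chain, so that every link is nonnegative and has a Gaussian lower tail. Truncation is then unnecessary, and peeling over the regret can be dropped as well. One argument covers both the set entropy and the function entropy versions of the bound, with explicit constants and a sharper tail. Two examples show that the constants in the entropy condition cannot be arbitrary.

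KEY WORDS: Bayesian regret; Bracketing entropy; Chaining; Margin condition; Penalization.

## 1. INTRODUCTION

Margin-based classifiers can approach the Bayes error much faster than $n^{-1/2}$ when few inputs lie near the decision boundary. Shen, Tseng, Zhang, and Wong (2003) established such rates for binary ψ-learning. Liu and Shen (2006) extended the method to $k$ classes. Their main result, theorem 3, bounds the regret through the bracketing entropy of the candidate partitions, and their theorem 4 is its counterpart for the entropy of the loss functions. Shen and Wang (2007) obtained bounds of the same form for general margin losses.

Liu and Shen slice the candidate class by both regret and penalty, and apply theorem 3 of Shen and Wong (1994) to each slice. Most of the difficulty lies in that theorem, which relies on the adaptive truncation method of Bass (1985) and Ossiander (1987). Later treatments of bracketing have streamlined the truncation but retained it (Pollard 2002; van de Geer and Lederer 2013). For classes of sets it can be avoided by stopping the chain early (Dudley 1978), but that device does not extend to general $L_2$ brackets. Another route to fast rates, followed by Massart and Nédélec (2006), uses a concentration inequality of Talagrand's type in addition to a maximal inequality and peeling.

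This article proves both theorems of Liu and Shen from Markov's inequality and the bound $e^{-s}\le 1-s+s^2$ for $s\ge-1$. The proof joins two known facts. First, lower brackets can be made to increase by taking running maxima. This is done by van de Geer and Lederer (2013, sec. 6.1), following van de Geer (2000), before they truncate; theirs is the argument closest to ours. Second, a sum of independent nonnegative variables has a Gaussian lower tail governed by second moments alone (Maurer 2003). Our observation is that the second fact applies to every link produced by the first, so that nothing needs to be truncated. We are not aware of an earlier use of this combination.

Section 2 gives the setting and the chaining inequality. Section 3 states the error bounds and examines their constants, and Section 4 concludes. All proofs are in the Appendix.

## 2. METHODOLOGY

Let $Z_i=(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $Z=(\mathbf X,Y)\in S\times\{1,\dots,k\}$. Write $Ph=Eh(Z)$, $P_nh=n^{-1}\sum_i h(Z_i)$, and $\|h\|=(Ph^2)^{1/2}$. All functions are measurable, and $\Pr$ denotes probability over the sample, taken as outer probability where necessary.

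A decision vector $\mathbf f=(f_1,\dots,f_k)$ has margin $g_{\mathbf f}(\mathbf x,y)=f_y(\mathbf x)-\max_{p\ne y}f_p(\mathbf x)$ and disjoint classification regions $G_{\mathbf f,p}=\{\mathbf x:g_{\mathbf f}(\mathbf x,p)>0\}$. Its misclassification loss is
$$\chi_{\mathbf f}(\mathbf x,y)=2I(\mathbf x\notin G_{\mathbf f,y}),$$
and its generalization error is $\frac12P\chi_{\mathbf f}$. Ties thus count as errors, and any rule for breaking them can only lower the error. The ψ-loss is $\psi_{\mathbf f}=\psi(g_{\mathbf f})$, where $\psi$ is nonincreasing and, for some $0<\tau\le1$,
$$\psi(u)=2\ \text{ if }u\le0,\qquad 0<\psi(u)\le2\ \text{ if }0<u<\tau,\qquad\psi(u)=0\ \text{ if }u\ge\tau.\tag{1}$$
In particular, $\chi_{\mathbf f}\le\psi_{\mathbf f}\le2$. Let $\mathcal F$ be a nonrandom class of decision vectors, possibly depending on $n$. Given a penalty $J\ge0$ and a tuning parameter $C>0$, a ψ-learning classifier is any minimizer $\hat{\mathbf f}$ over $\mathcal F$ of
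$$P_n\psi_{\mathbf f}+\lambda J(\mathbf f),\qquad\lambda=(Cn)^{-1}.\tag{2}$$

For a class $\mathcal H$ of functions, $H_B(u,\mathcal H)$ is the logarithm of the least number of brackets $[v,v']$ with $\|v'-v\|\le u$ needed to cover $\mathcal H$. An empty class has entropy 0, and an integral whose lower limit exceeds its upper limit is 0.

### 2.1 Motivation

A poor classifier can minimize (2) only if its empirical excess loss falls well below its expectation. We therefore need to bound $(P-P_n)h$ from above only, where $h$ is the excess loss.

Chaining writes $h$ as a coarse approximation, a sum of links, and a remainder. The links are small in $L_2$ but not in the supremum norm, so Bernstein's inequality does not give them Gaussian tails. This is the reason for truncation. However, large positive values of a link $d$ can only decrease $(P-P_n)d$. If the approximations increase toward $h$, then the links and the remainder are all nonnegative, and their large values are harmless.

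### 2.2 Chaining From Below

The following theorem makes this idea precise.

**Theorem 1.** Let $0<\kappa\le1$, $c_3\ge1$, and $M>0$. Put $b=(c_3M^\kappa)^{1/2}$ and $\zeta=2^{-16}M^{2-\kappa}/c_3$. Suppose that every $h\in\mathcal H$ satisfies
$$|h|\le2,\qquad Ph\ge0,\qquad Ph^2\le c_3(Ph)^\kappa,\tag{3}$$
and that
$$\frac1M\int_{M/32}^{b}H_B^{1/2}(u,\mathcal H)\,du\le2^{-8}n^{1/2}.\tag{4}$$
Then, outside an event of probability at most $\sum_{i\ge1}e^{-in\zeta}$,
$$(P-P_n)h<\tfrac12\max(Ph,M)\qquad\text{for all }h\in\mathcal H.\tag{5}$$

Because (5) treats all values of $Ph$ at once, no peeling over the regret will be needed. Only the first term of the chain is affected by the size of $h$, and there (3) lets the mean absorb the variance. This use of (3) is standard; see van Erven, Grünwald, Mehta, Reid, and Williamson (2015) and, in connection with chaining, Balázs, György, and Szepesvári (2016).

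## 3. STATISTICAL LEARNING THEORY

### 3.1 Statistical Properties

Let $\pi_p(\mathbf x)=P(Y=p\mid\mathbf X=\mathbf x)$, and let $y^*(\mathbf x)$ be the smallest maximizing label. Let $\gamma(\mathbf x)$ be the difference between the two largest of the $\pi_p(\mathbf x)$. The Bayes rule $\bar{\mathbf f}$, given by $\bar f_p=I(y^*=p)-1/k$, has margins $\pm1$, so $\psi_{\bar{\mathbf f}}=\chi_{\bar{\mathbf f}}$. The Bayesian regret and the ψ-regret are
$$e(\mathbf f,\bar{\mathbf f})=\tfrac12P(\chi_{\mathbf f}-\chi_{\bar{\mathbf f}}),\qquad e_\psi(\mathbf f,\bar{\mathbf f})=\tfrac12P(\psi_{\mathbf f}-\chi_{\bar{\mathbf f}}).$$
They satisfy $0\le e\le e_\psi\le1$. We keep Liu and Shen's lettering of the assumptions.

*Assumption A.* There are positive numbers $s_n\to0$ and $\mathbf f_0\in\mathcal F$, possibly depending on $n$, with $e_\psi(\mathbf f_0,\bar{\mathbf f})\le s_n$.

*Assumption B.* There are $0<\alpha\le\infty$ and $c_1,\delta_0>0$ such that $P(\gamma(\mathbf X)<2\delta)\le c_1\delta^\alpha$ for $0\le\delta\le\delta_0$.

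Set
$$\kappa=\frac{\alpha}{\alpha+1},\qquad c_0=c_1\delta_0^\alpha+\frac1{2\delta_0},\qquad J_0=\max(J(\mathbf f_0),1).$$
When $\alpha=\infty$, we take $\delta_0<1$, $\delta^\infty=0$, and $\kappa=1$. To treat the two regrets together, let $(V_{\mathbf f},r(\mathbf f))$ stand for either $(\chi_{\mathbf f},e(\mathbf f,\bar{\mathbf f}))$ or $(\psi_{\mathbf f},e_\psi(\mathbf f,\bar{\mathbf f}))$, and put $h_{\mathbf f}=V_{\mathbf f}-\psi_{\mathbf f_0}$.

**Theorem 2.** Under (1) and Assumptions A and B, every $\mathbf f$ with $r(\mathbf f)\ge2s_n$ satisfies
$$|h_{\mathbf f}|\le2,\qquad Ph_{\mathbf f}\ge r(\mathbf f),\qquad Ph_{\mathbf f}^2\le8(1+c_0)(Ph_{\mathbf f})^\kappa.$$

This is the familiar relation between mean and variance under a margin condition (Tsybakov 2004). Liu and Shen use it as well, and we prove it for completeness.

### 3.2 Error Bounds

Fix $\rho\in\{1,J_0\}$ and define
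$$\mathcal F(\ell)=\{\mathbf f\in\mathcal F:J(\mathbf f)\le\ell J_0/\rho\}.$$
The choice $\rho=J_0$ is the definition printed by Liu and Shen. The choice $\rho=1$ matches the slices in their proof and is the definition of Shen and Wang (2007). We cover both.

Let $\mathcal F^\psi(\ell)=\{\psi_{\mathbf f}-\psi_{\mathbf f_0}:\mathbf f\in\mathcal F(\ell)\}$ and $\mathcal G(\ell)=\{(G_{\mathbf f,1},\dots,G_{\mathbf f,k}):\mathbf f\in\mathcal F(\ell)\}$. An $\epsilon$-bracket for $(G_1,\dots,G_k)$ consists of sets $G_p^-\subset G_p\subset G_p^+$ with $\max_pP(\mathbf X\in G_p^+\setminus G_p^-)\le\epsilon$. The logarithm of the least number of such brackets covering $\mathcal G(\ell)$ is denoted by $H_B(\epsilon,\mathcal G(\ell))$. The two measures of complexity are
$$\begin{aligned}&\text{set entropy:}&&H_\ell(u)=H_B(u^2/4,\mathcal G(\ell)),&&\sigma=k^{1/2};\\&\text{function entropy:}&&H_\ell(u)=H_B(u,\mathcal F^\psi(\ell)),&&\sigma=1.\end{aligned}$$

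*Assumption C.* There is $\epsilon_n>0$ such that, for every $\ell\ge2$,
$$\frac1L\int_{c_4L}^{(c_3L^\kappa)^{1/2}}H_\ell^{1/2}(u)\,du\le c_2n^{1/2},\qquad L=\min\{\epsilon_n^2+\lambda J_0(\ell/2-1),1\}.\tag{6}$$

*Assumption D.* The function $\psi$ is as in (1).

Liu and Shen leave the positive constants $c_2,c_3,c_4$ unspecified in their statement and fix them during the proof. Here they may be any numbers satisfying
$$c_2\le\frac1{256\rho\sigma},\qquad c_3\ge8(1+c_0),\qquad c_4\le\frac1{32\rho\sigma}.\tag{7}$$
Section 3.3 shows that a restriction of this kind is necessary. Finally, put $\delta_n^2=\min\{\max(\epsilon_n^2,2s_n),1\}$.

**Theorem 3.** Let Assumptions A–D hold for the set entropy, with constants as in (7), and let $Cn\ge2\delta_n^{-2}J_0$. There is $c_5>0$, independent of $n$, such that every ψ-learning classifier satisfies
$$\Pr\big(e(\hat{\mathbf f},\bar{\mathbf f})\ge w\big)\le3\exp\big(-c_5nw^{(\alpha+2)/(\alpha+1)}\big)\qquad\text{for all }w\ge\delta_n^2.\tag{8}$$
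In particular,
$$\Pr\big(e(\hat{\mathbf f},\bar{\mathbf f})\ge\delta_n^2\big)\le3.5\exp\big(-c_5n(nC)^{-(\alpha+2)/(\alpha+1)}J_0^{(\alpha+2)/(\alpha+1)}\big).\tag{9}$$
For all $n$ with $s_n\le1/2$, one may take $c_5=2^{-16}/c_3$.

**Theorem 4.** If the function entropy replaces the set entropy in Theorem 3, then (8) and (9) hold for $e_\psi(\hat{\mathbf f},\bar{\mathbf f})$, and hence also for $e(\hat{\mathbf f},\bar{\mathbf f})$.

Inequality (9) is the bound of Liu and Shen. Inequality (8) is stronger, because it controls the whole tail and does not deteriorate when $\lambda J_0$ is much smaller than $\delta_n^2$. Their two corollaries follow by integration.

**Corollary 1.** With $r=e$ in Theorem 3, or $r=e_\psi$ in Theorem 4,
$$Er(\hat{\mathbf f})\le\delta_n^2+3(c_5n)^{-(\alpha+1)/(\alpha+2)}.$$
If $n^{-1/(\alpha+1)}(J_0/C)^{(\alpha+2)/(\alpha+1)}$ is bounded away from 0, then $Er(\hat{\mathbf f})=O(\delta_n^2)$ and $r(\hat{\mathbf f})=O_p(\delta_n^2)$.

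### 3.3 Illustrative Examples

The original proof takes $c_3=16+32c_1^{1/(\alpha+1)}$ and $c_4<1/32$, with $c_2$ dictated by condition (4.7) of Shen and Wong (1994). It uses Assumption B without restricting $\delta$. In that situation, for finite $\alpha$, the choice $\delta_0=c_1^{-1/(\alpha+1)}$ gives $8(1+c_0)=8+12c_1^{1/(\alpha+1)}$. Thus those values of $c_3$ and $c_4$ satisfy (7), apart from the factor $\rho\sigma$.

This factor accounts for two steps of the original proof. One bounds a sum over the $k$ classes by a maximum. The other brackets the functions with $J(\mathbf f)<2^jJ_0$ using $\mathcal G(2^j)$. The following examples show that (9) is false if the constants may ignore $k$ or, under the printed definition of $\mathcal F(\ell)$, if they may ignore $J_0$.

In both examples, $c_2,c_3,c_4$ are arbitrary positive numbers given in advance, and $n$ is large. The label is a function of $\mathbf X$, so Assumption B holds with $\alpha=\infty$. A labeling $c:S\to\{1,\dots,k\}$ is identified with the vector $f_p=I(c=p)-1/k$, and $\mathbf f_0=\bar{\mathbf f}$. The penalty is constant, so every labeling in $\mathcal F$ that fits the sample minimizes (2).

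*Example 1 (Dependence on $k$).* Fix $k\ge\max(2,32/c_4^2)$. Let $\mathbf X$ be uniform on $[0,1)$, divided into equal intervals $S_1,\dots,S_k$, with $Y=p$ on $S_p$. Let $\mathcal F$ consist of all labelings with values in $\{p,p+1\}$ on $S_p$, where indices are taken modulo $k$. Set $J\equiv1$, $\epsilon_n^2=1/2$, and $Cn=4$.

The single bracket $\emptyset\subset G_p\subset S_{p-1}\cup S_p$ has size $2/k\le(c_4L)^2/4$, so the set entropy integral in (6) vanishes. Yet the labeling that is correct only at the sample points is a minimizer with regret 1. The left side of (9) is therefore 1, whereas the right side tends to 0.

*Example 2 (Dependence on $J_0$ when $\rho=J_0$).* Put $\theta=c_2^2/c_3$ and $a=e^{-1/\theta}/3$. Let $k=2$ and $Y\equiv1$, let $\mathbf X$ be uniform on $N=\lfloor\theta n\rfloor$ points, and let $\mathcal F$ consist of all $2^N$ labelings. Set $J\equiv J_0=2+4/a$, $\epsilon_n^2=a$, and $Cn=2J_0/a$.

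For $\ell<J_0$, the class $\mathcal F(\ell)$ is empty. For $\ell\ge J_0$, we have $L=1$, and the left side of (6) is at most $(c_3N)^{1/2}\le c_2n^{1/2}$ for either entropy. Consider the minimizer that errs at every unobserved point. Its regret $U\in[0,1]$ has mean $(1-1/N)^n\to3a$. Hence $\Pr(U\ge a)\ge EU-a\to2a$, and (9) fails again.

Both factors can be moved inside the entropy. The proof shows that if $\rho=1$ and the set entropy is evaluated at $u^2/(4k)$, then (7) is needed only with $\rho\sigma=1$. Liu and Shen's entropy bound for linear learning, which is $O(k^2\log(k/u))$ uniformly in $\ell$, keeps its order under this change.

## 4. DISCUSSION

Approximating the losses from below reduces the error bounds for multicategory ψ-learning to one elementary exponential inequality, one chain, and a union bound over the size of the penalty. The argument uses only the lower ends of the brackets for the losses. It also uses (2) only through a comparison of $\hat{\mathbf f}$ with $\mathbf f_0$. The bounds therefore hold for any solution of this nonconvex problem whose cost does not exceed that of $\mathbf f_0$.

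We have not optimized the numerical constants. The examples show that some dependence on $k$ and $\rho$ is needed in (7), but they do not determine its best order.

## APPENDIX: PROOFS

### Proof of Theorem 1

Let $d\in L_2(P)$ and $t>0$ satisfy $td\ge-1$. Because $e^{-s}\le1-s+s^2$ for $s\ge-1$, we have $Pe^{-td}\le\exp(-tPd+t^2Pd^2)$. By independence and Markov's inequality,
$$\Pr\big((P-P_n)d>tPd^2+a/t\big)\le e^{-na}\qquad\text{for every }a>0.\tag{A.1}$$
*When $d\ge0$, every $t>0$ is allowed.*

If $M>8$, then (5) follows from $|h|\le2$. So let $M\le8$, in which case $b\ge\min(M,1)\ge M/8$. Put $u_i=2^{-i}b$, and let $m$ be the first index with $u_m<M/8$. Then $u_{m+1}\ge M/32$. For $0\le i\le m$, define
$$a_i=\sum_{p=0}^i\big\{n^{-1}H_B(u_p,\mathcal H)+\zeta\big\}.$$
We use in turn the subadditivity of the square root, the monotonicity of $H_B$, and (4) together with $b\zeta^{1/2}=2^{-8}M$, to obtain
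$$\begin{aligned}\sum_{i=0}^mu_ia_i^{1/2}&\le2\sum_{p=0}^mu_p\big\{n^{-1/2}H_B^{1/2}(u_p,\mathcal H)+\zeta^{1/2}\big\}\\&\le4n^{-1/2}\int_{M/32}^bH_B^{1/2}(u,\mathcal H)\,du+4b\zeta^{1/2}\le\frac M{32}.\end{aligned}\tag{A.2}$$

Fix a smallest cover of $\mathcal H$ by $u_i$-brackets for each $i\le m$. For $h\in\mathcal H$, let $v_i$ be the lower end of a bracket of the $i$th cover that contains $h$. Set
$$h_i=\max(-2,v_0,\dots,v_i),\qquad d_0=h_0,\qquad d_i=h_i-h_{i-1}\quad(i\ge1).$$
Then $-2\le h_0\le\dots\le h_m\le h$ and $\|h-h_i\|\le u_i$. For $i\ge1$, it follows that $0\le d_i\le h-h_{i-1}$ and $\|d_i\|\le2u_i$.

Apply (A.1) to $d_i$ with $a=a_i$ and $t=t_i$, where
$$t_0=\frac M{32b^2},\qquad t_i=\frac{a_i^{1/2}}{2u_i}\quad(i\ge1).$$
This is permitted because $d_0\ge-2$, $t_0=M^{1-\kappa}/(32c_3)\le1/4$, and $d_i\ge0$ for $i\ge1$. As $h$ varies, $d_i$ ranges over at most $\exp\{\sum_{p\le i}H_B(u_p,\mathcal H)\}$ functions. Hence, outside an event of probability at most $\sum_{i=0}^me^{-(i+1)n\zeta}$,
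$$(P-P_n)d_i\le t_iPd_i^2+a_i/t_i\qquad\text{for all }h\in\mathcal H\text{ and }0\le i\le m.$$

Assume these inequalities, fix $h$, and write $\mu=\max(Ph,M)$. By (3),
$$\|d_0\|\le\|h\|+b\le b(\mu/M)^{\kappa/2}+b\le2b(\mu/M)^{1/2}.$$
By (A.2), $ba_0^{1/2}\le M/32$. The first term, the links, and the nonnegative remainder therefore satisfy
$$\begin{aligned}(P-P_n)d_0&\le\mu/8+32b^2a_0/M\le\mu/8+M/32,\\\sum_{i=1}^m(P-P_n)d_i&\le4\sum_{i=1}^mu_ia_i^{1/2}\le M/8,\\(P-P_n)(h-h_m)&\le P(h-h_m)\le u_m<M/8.\end{aligned}$$
Adding the three lines gives $(P-P_n)h<\mu/2$. ∎

### Proof of Theorem 2

Write $r=r(\mathbf f)\in(0,1]$. Both losses lie in $[0,2]$, so $|h_{\mathbf f}|\le2$. Also, $Ph_{\mathbf f}=2r-2e_\psi(\mathbf f_0,\bar{\mathbf f})\ge2r-2s_n\ge r$.

Let $D=\{\mathbf x:\mathbf x\notin G_{\mathbf f,y^*(\mathbf x)}\}$. Outside $D$ we have $\chi_{\mathbf f}=\chi_{\bar{\mathbf f}}$. On $D$, the conditional regret $\max_p\pi_p(\mathbf x)-\sum_p\pi_p(\mathbf x)I(\mathbf x\in G_{\mathbf f,p})$ is at least $\gamma(\mathbf x)$. Thus $P(\gamma I_D)\le e(\mathbf f,\bar{\mathbf f})\le r$. Assumption B with $\delta=\delta_0r^{1-\kappa}$ gives
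$$P(D)\le P(\gamma<2\delta)+r/(2\delta)\le c_0r^\kappa.$$
Because $V_{\mathbf f}\ge\chi_{\mathbf f}$ and $P\chi_{\mathbf f}\ge P\chi_{\bar{\mathbf f}}$,
$$P|V_{\mathbf f}-\chi_{\bar{\mathbf f}}|\le P(V_{\mathbf f}-\chi_{\mathbf f})+2P(D)\le2r+2c_0r^\kappa\le2(1+c_0)r^\kappa.$$
Since $e_\psi(\mathbf f_0,\bar{\mathbf f})\le r$, the same argument with the same $r$ gives $P|\psi_{\mathbf f_0}-\chi_{\bar{\mathbf f}}|\le2(1+c_0)r^\kappa$. Hence
$$Ph_{\mathbf f}^2\le2P|h_{\mathbf f}|\le8(1+c_0)r^\kappa\le8(1+c_0)(Ph_{\mathbf f})^\kappa.\qquad∎$$

### Proof of Theorems 3 and 4

Suppose first that $s_n\le1/2$, and let $c_5=2^{-16}/c_3$. Fix $w\ge\delta_n^2$ and put $\eta=\lambda J_0$, so that $w\ge2s_n$ and $w\ge2\eta$. For $j\ge1$, define
$$\mathcal H_j=\{h_{\mathbf f}:\mathbf f\in\mathcal F,\ r(\mathbf f)\ge w,\ \lambda J(\mathbf f)\le2\eta+2(j-1)w\}.$$
We apply Theorem 1 to $\mathcal H_j$ with $M=jw$. Condition (3) holds by Theorem 2 and (7).

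To check (4), note that the penalty constraint says $\mathbf f\in\mathcal F(\ell)$ with $\ell=2\rho\{1+(j-1)w/\eta\}\ge2$. For this $\ell$,
$$L\le w+(\rho-1)\eta+\rho(j-1)w\le\rho M.$$
Moreover, $H_B(u,\mathcal H_j)\le H_\ell(u/\sigma)$. For the function entropy, this holds because $\mathcal H_j\subset\mathcal F^\psi(\ell)$. For the set entropy, an $\epsilon$-bracket of sets gives the bracket $2I(\mathbf x\notin G_y^+)\le\chi_{\mathbf f}\le2I(\mathbf x\notin G_y^-)$. Its squared width is at most $4k\epsilon$ and is unchanged by subtracting $\psi_{\mathbf f_0}$. After the substitution $u=Ms$, the left side of (4) is therefore at most
$$\int_{1/32}^{c_3^{1/2}M^{\kappa/2-1}}H_\ell^{1/2}(Ms/\sigma)\,ds.$$
This expression is nonincreasing in $M$, so we may replace $M$ by $L/\rho$. By (6) and (7), it is then at most
$$\frac{\rho\sigma}L\int_{L/(32\rho\sigma)}^{(c_3L^\kappa)^{1/2}}H_\ell^{1/2}(u)\,du\le\rho\sigma c_2n^{1/2}\le2^{-8}n^{1/2}.$$

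Let $q=\exp(-c_5nw^{2-\kappa})$, and note that $2-\kappa=(\alpha+2)/(\alpha+1)$. We may assume that $q\le1/3$, since otherwise (8) is trivial. Because $j^{2-\kappa}\ge j$, Theorem 1 gives
$$(P-P_n)h<\tfrac12\max(Ph,jw)\qquad\text{for all }j\ge1\text{ and }h\in\mathcal H_j,\tag{A.3}$$
except with probability at most
$$\sum_{i,j\ge1}q^{ij}\le\sum_{i,j\ge1}q^{i+j-1}=\frac q{(1-q)^2}\le3q.$$

Now suppose that $r(\hat{\mathbf f})\ge w$. Let $j\ge1$ be the least integer with $\lambda J(\hat{\mathbf f})\le2\eta+2(j-1)w$. Then $h=h_{\hat{\mathbf f}}$ belongs to $\mathcal H_j$, and $Ph\ge w$. Comparing $\hat{\mathbf f}$ with $\mathbf f_0$ in (2) and using $V_{\hat{\mathbf f}}\le\psi_{\hat{\mathbf f}}$, we obtain
$$(P-P_n)h\ge Ph-\eta+\lambda J(\hat{\mathbf f}).$$
If $j=1$, the right side is at least $Ph/2=\frac12\max(Ph,w)$. If $j\ge2$, it is at least
$$Ph+2(j-2)w\ge\max\{Ph,(2j-3)w\}\ge\tfrac12\max(Ph,jw).$$
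In either case (A.3) fails. Hence $\Pr(r(\hat{\mathbf f})\ge w)\le3q$, which is (8).

Finally, $s_n>1/2$ can occur only for $n\le n_0$, for some finite $n_0$. Replace $c_5$ by $\min(c_5,1/n_0)$. For these $n$, the right side of (8) then exceeds 1 when $w\le1$, and the left side is 0 when $w>1$. Thus (8) holds for all $n$. Taking $w=\delta_n^2\ge J_0/(Cn)$ gives (9). ∎

### Proof of Corollary 1

Let $\beta=2-\kappa\in[1,2)$. By (8),
$$Er(\hat{\mathbf f})\le\delta_n^2+3\int_0^\infty e^{-c_5nw^\beta}dw=\delta_n^2+3\Gamma(1+1/\beta)(c_5n)^{-1/\beta},$$
and $\Gamma(1+1/\beta)\le1$. The additional hypothesis says that $n(\lambda J_0)^\beta$ is bounded away from 0. Therefore $n^{-1/\beta}=O(\lambda J_0)=O(\delta_n^2)$. The bound in probability follows from Markov's inequality. ∎
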